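\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\WW}{\mathcal W}
\newcommand{\FF}{\mathcal F}
\newcommand{\gs}{\bar g_{\mathfrak{sh}}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title{Sharp conditions for a constraint qualification in the optimal control of a non-smooth elliptic PDE with Heaviside term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

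\begin{abstract}
Betz proved strong stationarity for a non-smooth elliptic control problem in which the control is the argument of a regularized Heaviside function. This term requires a constraint qualification (CQ). It was verified along convergent sequences of local optima, for small regularization parameter $\eps$, in dimension $N=2$, for $H^s$-controls with $s>1$, and under a sign condition on the source $f$. We determine how far this can be extended when $f$ is bounded and the observation set $E$ is smooth. Leaving aside one borderline value of the supremum of $f$ outside $E$, the conclusion holds for all data in the objective if and only if three conditions are met: $f$ satisfies a strict sign condition outside $E$, the Dirichlet state of $E$ has non-negative outer normal derivative, and either $N=2$, or $N=3$ and $s\ge 3/10$. In our counterexamples, every global optimum violates the CQ for every small $\eps$. The one for $s<3/10$ has an unbounded reference control.

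We also prove matching upper and lower bounds for $0<s<1$, in the absence of the volume term and under sign and boundedness conditions on the data. The squared distance between global optima and the reference control is of order $\eps^{(1-s)/2}$ if $N=3$, and of order $\eps^{(1-s)/2}|\log\eps|^{s/2}$ if $N=2$.
\end{abstract}

\section{Introduction}
We study, for small $\eps>0$, the non-smooth optimal control problem
\begin{equation}\tag{$P_\eps$}\label{P}
\left.
\begin{aligned}
\min_{g\in\FF}\quad&\int_E(y-y_d)^2\,dx+\alpha\int_D(1-H_\eps(g))\,dx+\frac12\|g-\gs\|_\WW^2\\
\text{s.t.}\quad&-\Delta y+\beta(y)+\frac1\eps H_\eps(g)y=f+\eps g\ \text{ in }D,\qquad y=0\ \text{ on }\partial D
\end{aligned}\quad\right\}
\end{equation}
from \cite{B}. Here $E\Subset D\subset\R^N$, $N\in\{2,3\}$, and we write $G:=D\setminus\bar E$. The function $\beta$ is monotone and may have kinks, and $H_\eps$ is the regularized Heaviside function \eqref{H}. For $s>0$, the control space and the admissible set are given by
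\begin{gather*}
\WW:=\{g\in L^2(D):g|_G\in H^s(G)\},\qquad \|g\|_\WW^2:=\|g\|^2_{L^2(D)}+\|g\|^2_{H^s(G)},\\
\FF:=\{g\in\WW:g\le0\text{ a.e.\ in }E\}.
\end{gather*}
The objective is specified by $\alpha\ge0$, $y_d\in L^2(E)$ and the reference control $\gs\in\FF$. The problem arises in \cite{B1,B3} as a fixed domain approximation, in the sense of \cite{NPT}, of a shape optimization problem. The shape is the set where $g$ is negative.

In the state equation linearized at a local optimum $\bar g$ with state $\bar y$, the direction is multiplied by the weight
\begin{equation}\label{w}
w:=\eps-\frac1\eps H_\eps'(\bar g)\bar y .
\end{equation}
The strong stationarity result \cite[Thms.\,3.15 and 3.19]{B} rests on two constraint qualifications. One concerns the control constraint. The other, \cite[Assump.\,3.13]{B}, is specific to the Heaviside term:
\begin{equation}\tag{CQ}\label{CQ}
w\ne0\ \text{ a.e.\ in }G\qquad\text{and}\qquad 1/w\in L^2(G).
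\end{equation}
The only criterion for \eqref{CQ} that we know of is \cite[Cor.\,4.2]{B}, which is also the one used in \cite{B3}. It yields \eqref{CQ} for small $\eps$ along sequences of local optima that converge in $\WW$, provided that
\begin{equation}\label{old}
N=2,\qquad s>1,\qquad \esssup_G f<\beta(0),\qquad \esssup_E f\le\beta(0).
\end{equation}

We replace \eqref{old} by conditions that are necessary and sufficient, up to a borderline case. Let $E$ be smooth and $f$ bounded, and let $y_E\in H^1_0(E)$ solve $-\Delta y_E+\beta(y_E)=f$ in $E$. Suppose that $\esssup_Gf\neq\beta(0)$. We prove that the conclusion of \cite[Cor.\,4.2]{B} holds for all $\alpha$, $y_d$, $\gs$ if and only if
\[
\esssup_Gf<\beta(0),\qquad \partial_\nu y_E\ge0\ \text{ on }\partial E,\qquad\text{and}\qquad \big(N=2\ \text{ or }\ s\ge 3/10\big).
\]
In the borderline case we only show that the conclusion fails for $f\equiv\beta(0)$. The counterexamples concern the hypothesis \eqref{CQ} of \cite[Thm.\,3.15]{B}; we do not assert that the optimality system itself fails in them.

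The exponent $3/10$ has the following origin. Although \eqref{CQ} looks like an integrability condition, it prevents $w$ from changing sign when $\bar g$ has a weak gradient in $L^2_{loc}$. The state must then stay below $\eps^3$ where the control passes through the middle of $(0,\eps)$. At a small distance $d$ from $\partial D$, the source may lower the state by as little as $\sqrt\eps\,d$. In three dimensions and for $s<1/2$, the term $\eps g$ may raise it by almost $\eps d^{s+1/2}$. The two effects balance at height $\eps^3$ exactly if $s=3/10$.

Since the criterion admits exponents $s<1$, we also examine the global optima in this range. Under sign and boundedness conditions on the data (Assumption \ref{a:cage}) and for $\alpha=0$, they converge to $\gs$, and we find the exact rate. This happens although the cost of $\gs$ stays a fixed amount above the optimal value. Thus, for $s<1$, being a limit of strongly stationary global optima does not make $\gs$ a good shape function.

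Strong stationarity in optimal control goes back to \cite{MP}; see \cite{CCMW} for non-smooth semilinear elliptic equations. Qualification conditions caused by control constraints appear in \cite{W,B4,DHPV,NS}, and \cite{W} contains counterexamples for the obstacle problem. These works do not involve a weight such as \eqref{w}. The competitor in our upper bound is a Faraday cage. Screening by many small obstacles is classical \cite{RT,CM,CHT}, and so is its role in the relaxation of shape optimization problems \cite{BD}. What we add is the optimal $H^s$-cost of such a screen when the potential is bounded by $1/\eps$, with a lower bound that makes no assumption on its geometry.

The paper is arranged as follows. Section \ref{s:2} contains the assumptions, the results needed from \cite{B}, and some barriers. The characterization is stated in section \ref{s:3} (Theorem \ref{t:main}). Sufficiency is proved in subsection \ref{s:suff}. Subsection \ref{s:sign} turns \eqref{CQ} into a sign condition, from which the counterexamples are derived in subsections \ref{s:f} and \ref{s:ex}. Section \ref{s:4} gives the two-sided estimate for $s<1$ (Theorem \ref{t:cage}). A cut-off lemma is proved in the appendix.

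\subsection*{Notation}
We write $\mu$ for the Lebesgue measure, $\chi_A$ for the characteristic function of $A$, and $v^\pm:=\max\{\pm v,0\}$. Open balls are denoted by $B(x,r)$, and $B_r:=B(0,r)$. Further, $d(x)$ is the distance from $x$ to $\partial D$, $\nu$ is the outer unit normal of $E$, and $\sigma\in H^{-1}(D)$ is the surface measure on $\partial E$. The norm of $L^q(D)$ is $\|\cdot\|_q$. The constants $c,C>0$ are independent of $\eps$. They may depend on the data and on an $L^2(D)$-bound for the controls under consideration, whereas $C_D$ depends on $D$ only.

\section{Standing assumptions and auxiliary results}\label{s:2}
The following is assumed throughout.

\begin{assumption}[The data]
\begin{enumerate}
\item $D$ is a bounded domain of class $C^{1,1}$, and $E\Subset D$ is a domain of class $C^\infty$.
\item $\beta$ satisfies \cite[Assumps.\,2.1 and 3.3]{B}. In particular, it is non-decreasing and locally Lipschitz continuous.
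\item $f\in L^\infty(D)$. We set $F:=\beta(0)-f$.
\item For $0<s<1$, $H^s(G)$ carries the Sobolev--Slobodeckij norm
\[
\|v\|_{H^s(G)}^2=\|v\|_{L^2(G)}^2+[v]_{s,G}^2,\qquad [v]_{s,G}^2:=\int_G\int_G\frac{|v(x)-v(\xi)|^2}{|x-\xi|^{N+2s}}\,d\xi\,dx .
\]
\end{enumerate}
\end{assumption}

The remaining properties of $\beta$ in item 2 enter only through Lemma \ref{l:B}. Every non-decreasing, continuous, piecewise affine function with finitely many kinks is admissible. We use the standard extension and embedding theorems for $H^s(G)$, see \cite{DPV}.

The function $H_\eps$ vanishes on $(-\infty,0]$, equals $1$ on $[\eps,\infty)$, and satisfies
\begin{equation}\label{H}
H_\eps(v)=\frac{v^2(3\eps-2v)}{\eps^3},\qquad H'_\eps(v)=\frac{6v(\eps-v)}{\eps^3}\qquad\text{for }0\le v\le\eps .
\end{equation}
Hence $H_\eps'$ is Lipschitz continuous, and
\begin{equation}\label{Hp}
0\le H_\eps'\le\frac3{2\eps},\qquad H_\eps'\ge\frac9{8\eps}\ \text{ on }\Big[\frac\eps4,\frac{3\eps}4\Big],\qquad H_\eps(v)\le vH_\eps'(v)\ \text{ for }0\le v\le\frac{3\eps}4 .
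\end{equation}
To a control $g$ we associate the potential $V:=H_\eps(g)/\eps$. The reduced objective of \eqref{P} is denoted by $j_\eps$. As in \cite{B}, local optimality refers to $L^2(D)$-neighbourhoods in $\FF$.

\begin{lemma}[{\cite[Lem.\,2.5, Prop.\,2.7, Lem.\,3.5]{B}}]\label{l:B}
For $g\in L^2(D)$, the state equation has a unique solution $S_\eps(g)\in H_0^1(D)\cap H^2(D)$, and
\begin{equation}\label{apriori}
\|S_\eps(g)\|_{H_0^1(D)\cap C(\bar D)}\le C_D(\|F\|_2+\eps\|g\|_2).
\end{equation}
Problem \eqref{P} has a global optimum. If $\bar g$ is a local optimum with state $\bar y$ and $h:=\bar g-\gs$, then there are $0\le\zeta\in L^\infty(D)$ and $p\in H_0^1(D)\cap H^2(D)$ with
\begin{subequations}
\begin{gather}
-\Delta p+(\zeta+V)p=2\chi_E(\bar y-y_d)\quad\text{in }D,\label{adj}\\
(pw-\alpha H_\eps'(\bar g)+h,\phi)_{L^2(G)}+(h,\phi)_{H^s(G)}=0\quad\forall\,\phi\in H^s(G),\label{grad}\\
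\eps p\le\gs\quad\text{a.e.\ in }\mathcal A:=\{x\in E:\bar g(x)=0\}.\label{act}
\end{gather}
\end{subequations}
\end{lemma}

The last two relations follow from the variational inequality in \cite[Lem.\,3.5]{B} without any constraint qualification, cf.\ \cite[(3.16), (3.21)]{B}. Testing the state equation with $y=S_\eps(g)$ also gives
\begin{equation}\label{energy}
\int_DH_\eps(g)y^2\,dx\le C\eps .
\end{equation}

For $0\le b\in L^\infty(D)$, let $R_b:=(-\Delta+b)^{-1}:H^{-1}(D)\to H_0^1(D)$. The weak maximum principle yields $0\le R_bv\le R_0v$ for $v\ge0$. By $W^{2,q}$-regularity \cite[Ch.\,9]{GT} and Morrey's embedding, we have $\|R_0v\|_\infty\le C_D\|v\|_2$ and
\begin{equation}\label{holder}
|R_0v|\le C\|v\|_2\,d^{4/5}\quad(N=2),\qquad |R_0v|\le C\|v\|_q\,d^{2-3/q}\quad(N=3,\ 2\le q<3),
\end{equation}
with $C$ depending only on $D$ and $q$.

The Dirichlet state $y_E$ belongs to $W^{2,q}(E)$ for all $q<\infty$, hence to $C^1(\bar E)$. Its extension by zero satisfies
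\[
-\Delta y_E+\beta(y_E)=\chi_Ef+\chi_G\beta(0)+\partial_\nu y_E\,\sigma\quad\text{in }H^{-1}(D).
\]
If $g\in\FF$, then $Vy_E=0$. Therefore $y=S_\eps(g)$ has the two representations
\begin{align}
y&=R_{a+V}(\eps g-F),\label{rep1}\\
y_E-y&=R_{\tilde a+V}(\chi_GF+\partial_\nu y_E\,\sigma-\eps g).\label{rep2}
\end{align}
Here $a$ and $\tilde a$ are the difference quotients of $\beta$ between $y$ and $0$, and between $y$ and $y_E$, respectively; they are set to zero where the arguments coincide. By \eqref{apriori}, $0\le a,\tilde a\le C$. In particular, $a+V$ and $\tilde a+V$ are at most $2/\eps$ for small $\eps$.

\begin{lemma}[Lower barriers]\label{l:bar}
Let $t>0$ and $0\le b\le2/t^2$. If $B(x,t)\subset D$ and $0\le v\in L^2(D)$, then
\begin{gather}
R_b\chi_{B(x,t)}\ge\tfrac18(t^2-|\cdot-x|^2)\quad\text{in }B(x,t),\label{bar1}\\
(R_bv)(x)\ge c_N\,t^{2-N}\int_{B(x,t/2)}v\,d\xi,\label{bar2}
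\end{gather}
where $c_N>0$ depends on $N$ only. If $t$ is small, then
\begin{equation}\label{bar3}
R_b\chi_G\ge c\,t\min\{d,t\}\quad\text{in }G .
\end{equation}
\end{lemma}
\begin{proof}
Applying $-\Delta+b$ to the right-hand side of \eqref{bar1} gives at most $N/4+1/4\le1$. This proves \eqref{bar1}. For \eqref{bar2}, we compare with the Dirichlet problem for $-\Delta+2/t^2$ on $B(x,t)$. By scaling, its Green function with pole $x$ is at least $c_Nt^{2-N}$ on $B(x,t/2)$.

Now let $x\in G$. If $d(x)>t$, then \eqref{bar3} follows from \eqref{bar2}, since $\mu(B(x,t/2)\cap G)\ge ct^N$. If $d(x)\le t$, we take the interior ball of radius $t$ that touches $\partial D$ at the point nearest to $x$. It lies in $G$, and its centre has distance $t-d(x)$ from $x$. Hence \eqref{bar1} gives the lower bound $t\,d(x)/8$.
\end{proof}

\section{The constraint qualification for small $\eps$}\label{s:3}
We first give a name to the conclusion of \cite[Cor.\,4.2]{B}.

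\begin{definition}
The data $(D,E,\beta,f,s)$ have \emph{property} (Q) if the following is true for all $\alpha\ge0$, $y_d\in L^2(E)$ and $\gs\in\FF$. Whenever $\eps_n\searrow0$ and $\bar g_n$ are local optima of $(P_{\eps_n})$ that converge in $\WW$, the control $\bar g_n$ satisfies \eqref{CQ} for all large $n$.
\end{definition}

\begin{theorem}\label{t:main}
Consider the conditions
\[
\mathrm{(a)}\ \ \esssup_Gf<\beta(0),\qquad \mathrm{(b)}\ \ \partial_\nu y_E\ge0\text{ on }\partial E,\qquad \mathrm{(c)}\ \ N=2\text{ or }s\ge3/10 .
\]
\begin{enumerate}
\item If {\rm(a)}, {\rm(b)} and {\rm(c)} hold, then {\rm(Q)} holds.
\item Suppose that $\esssup_Gf>\beta(0)$, or $f\equiv\beta(0)$ in $D$, or {\rm(b)} fails, or {\rm(c)} fails. Then, for $\alpha=0$, there exist $y_d\in L^\infty(E)$ and $\gs\in\FF$ such that the global optima of \eqref{P} converge to $\gs$ in $\WW$ as $\eps\searrow0$, and all of them violate \eqref{CQ} for all small $\eps$.
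\end{enumerate}
In particular, if $\esssup_Gf\ne\beta(0)$, then {\rm(Q)} is equivalent to {\rm(a)--(c)}.
\end{theorem}

The theorem follows from Propositions \ref{p:suff}, \ref{p:f}, \ref{p:border} and \ref{p:ex} below.

\begin{remark}
The last inequality in \eqref{old} implies $y_E\le0$, and thus (b). The converse is false. Indeed, (b) holds whenever $f=-\Delta u+\beta(u)$ in $E$ for some $u\in C_c^\infty(E)$, of any sign.
\end{remark}

\subsection{Sufficiency}\label{s:suff}
Optimality is not needed for this direction.

\begin{proposition}\label{p:suff}
Assume {\rm(a)--(c)}. Let $\eps_n\searrow0$, and let $\{g_n\}\subset\FF$ converge in $\WW$. Then $\sup_GS_{\eps_n}(g_n)^+=o(\eps_n^3)$. Consequently, the weight \eqref{w} of $g_n$ is at least $\eps_n/2$ a.e.\ in $G$ for large $n$.
\end{proposition}
\begin{proof}
We drop the index $n$. Let $c_0:=\essinf_GF>0$ and $\tilde g:=\chi_G(g-c_0/(2\eps))^+$. Put $q=2$ if $N=2$, and $q=5/2$ if $N=3$. By (c), $H^s(G)$ embeds continuously in $L^q(G)$. The controls therefore converge in $L^q(G)$, which implies $\|\tilde g\|_q\to0$.

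Since $g\le0$ in $E$, we have $\chi_GF-\eps g\ge\frac{c_0}2\chi_G-\eps\tilde g$ in $D$. We insert this and (b) in \eqref{rep2}. Then \eqref{bar3} with $t=\sqrt\eps$ and \eqref{holder} give
\[
y\le-c\sqrt\eps\min\{d,\sqrt\eps\}+\lambda\,\eps\,d^{4/5}\quad\text{in }G,\qquad\lambda:=C\|\tilde g\|_q\to0 .
\]
For large $n$, the right-hand side is negative where $d\ge\sqrt\eps$. Elsewhere it can be positive only if $d^{1/5}<\lambda\sqrt\eps/c$, and then it is at most $\lambda^5\eps^3/c^4$. This proves the first assertion. The second one follows because $w\ge\eps-3y^+/(2\eps^2)$, by \eqref{Hp}.
\end{proof}

\begin{remark}[Bounded reference controls]\label{r:bdd}
If one admits only $\gs\in L^\infty(D)$, then (c) can be omitted in Theorem \ref{t:main}.1. To see this, let $s<1$ and test \eqref{grad} with $(h-k)^+$, where $k:=\|\gs\|_\infty+\eps+\eps\|p\|_\infty$. On $\{h>k\}$ we have $\bar g>\eps$, so that $H_\eps'(\bar g)=0$ and $w=\eps$. The double integral in the scalar product is non-negative. Hence $\int_G(2h+\eps p)(h-k)^+\,dx\le0$, that is, $h\le k$ in $G$. By \eqref{adj} and \eqref{apriori}, $k$ is bounded along a convergent sequence of local optima. Thus $\tilde g=0$ for large $n$ in the proof above.
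\end{remark}

\subsection{The constraint qualification as a sign condition}\label{s:sign}
For $s<1$, the regularity that we need comes from the gradient equation.

\begin{lemma}[Interior regularity]\label{l:reg}
If $\gs\in H^1_{loc}(G)$, then every local optimum $\bar g$ of \eqref{P} belongs to $H^1_{loc}(G)$.
\end{lemma}
\begin{proof}
Only $s<1$ has to be considered. Let $\tilde h\in L^2(\R^N)$ be the extension of $h|_G$ by zero. The function $\kappa(x):=2\int_{\R^N\setminus G}|x-\xi|^{-N-2s}\,d\xi$ is smooth in $G$. For $\phi\in C_c^\infty(G)$, splitting the double integral over $\R^N\times\R^N$ shows that
\[
c_{N,s}\int_{\R^N}\tilde h\,(-\Delta)^s\phi\,dx=\int_G\int_G\frac{(h(x)-h(\xi))(\phi(x)-\phi(\xi))}{|x-\xi|^{N+2s}}\,d\xi\,dx+\int_G\kappa h\phi\,dx
\]
with some $c_{N,s}>0$. So \eqref{grad} gives
\begin{equation}\label{frac}
c_{N,s}(-\Delta)^s\tilde h=(\kappa-2)h-\eps p+(\alpha+p\bar y/\eps)H_\eps'(\gs+h)\quad\text{in }\mathcal D'(G).
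\end{equation}

Suppose that $h\in H^t_{loc}(G)$ for some $t\in[0,1]$. This space is preserved by composition with Lipschitz functions. Since $N\le3$, it is also preserved by multiplication with $p,\bar y\in H^2(D)$. Hence the right-hand side of \eqref{frac} lies in $H^t_{loc}(G)$.

The symbol $|\xi|^{2s}$ is the sum of a smooth elliptic symbol of order $2s$ and a bounded function with compact support. The operator associated with the latter maps $L^2(\R^N)$ into every $H^k(\R^N)$. Local elliptic regularity therefore yields $h\in H^{t+2s}_{loc}(G)$. Starting from $t=0$, we reach $H^1_{loc}(G)$ in finitely many steps.
\end{proof}

\begin{lemma}[Sign of the weight]\label{l:sign}
Let $\gs\in H^1_{loc}(G)$, and let $\bar g$ be a local optimum that satisfies \eqref{CQ}. Let $U\subset G$ be open and connected with $\mu(U\cap\{\bar g\ge\eps\})>0$. Then $w>0$ a.e.\ in $U$, and
\begin{equation}\label{layer}
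\bar y<\eps^3\quad\text{a.e.\ in }U\cap\{\eps/4\le\bar g\le3\eps/4\}.
\end{equation}
If also $\mu(U\cap\{\bar g\le\eps/4\})>0$, then $\inf_U\bar y<\eps^3$.
\end{lemma}
\begin{proof}
By Lemma \ref{l:reg}, $w\in H^1_{loc}(G)$. We apply a standard truncation argument. The functions $w_\tau:=\max\{-1,\min\{1,w/\tau\}\}$ converge to $\operatorname{sign}w$ as $\tau\searrow0$, and
\[
|\nabla w_\tau|\le\chi_{\{|w|<\tau\}}|\nabla w|/|w| .
\]
By \eqref{CQ} and dominated convergence, the right-hand side tends to zero in $L^1_{loc}(G)$. So $\operatorname{sign}w$ is constant on $U$. As $w=\eps$ on $\{\bar g\ge\eps\}$, we get $w>0$. Now \eqref{layer} follows from \eqref{Hp}.

Let $T$ be the continuous function that is $0$ on $(-\infty,\eps/4]$, $1$ on $[3\eps/4,\infty)$, and affine in between. If the set in \eqref{layer} is a null set, then $\nabla T(\bar g)=0$ in $U$, so that $T(\bar g)$ is constant there. The additional hypothesis excludes this.
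\end{proof}

A first consequence is that, for sources of the opposite sign, the failure of \eqref{CQ} does not depend on a special choice of $\alpha$ and $y_d$.

\begin{corollary}
Let $\essinf_Df>\beta(0)$ and $\gs\in H^1_{loc}(G)$. Let $\eps_n\searrow0$, and let $\bar g_n$ be local optima of $(P_{\eps_n})$ with $\bar g_n\to g$ in $\WW$. If $g$ takes both signs, on sets of positive measure, in one component of $G$, then $\bar g_n$ violates \eqref{CQ} for all large $n$.
\end{corollary}
\begin{proof}
Choose a connected open set $U\Subset G$ in which $g$ takes both signs, and let $c_0:=\essinf_D(-F)$. Dropping the index, we infer from \eqref{rep1} and \eqref{bar3} that
\[
\bar y\ge\frac{c_0}2R_{a+V}\chi_G-\eps R_0\Big(\bar g+\frac{c_0}{2\eps}\Big)^-\ge c\eps-o(\eps)>\eps^3\quad\text{in }U .
\]
For large $n$, both $U\cap\{\bar g\ge\eps\}$ and $U\cap\{\bar g\le0\}$ have positive measure. Lemma \ref{l:sign} now rules out \eqref{CQ}.
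\end{proof}

\subsection{Necessity of the conditions on $f$}\label{s:f}
For a smooth open set $\Omega\Subset D$, let $y_\Omega\in H_0^1(\Omega)$ solve $-\Delta y_\Omega+\beta(y_\Omega)=f$ in $\Omega$. Functions in $H_0^1(\Omega)$ are extended by zero. The next lemma shows that \eqref{CQ} yields a differential inequality for the limit state which is valid across $\partial\Omega\cap G$.

\begin{lemma}\label{l:lim}
Let $\gs\in C^\infty(\bar D)$ be such that $\Omega:=\{\gs<0\}$ is smooth, $E\subset\Omega\Subset D$, and $\gs>0$ in $D\setminus\bar\Omega$. Assume that no component of $G$ is contained in $\bar\Omega$. Let $\alpha=0$ and $y_d:=y_\Omega|_E$. Then the global optima of \eqref{P} converge to $\gs$ in $\WW$.

If \eqref{CQ} is satisfied by global optima along some sequence $\eps_n\searrow0$, then there is $y\in H_0^1(\Omega)$ with
\begin{subequations}
\begin{gather}
y=y_\Omega\ \text{ in }E,\qquad\|y\|_{H_0^1(D)\cap L^\infty(D)}\le C_D\|F\|_2,\qquad-\Delta|y|\le|F|\ \text{ in }\mathcal D'(D),\label{lim1}\\
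-\Delta y+\beta(y)\ge f-K\chi_{D\setminus\Omega}\ \text{ in }\mathcal D'(G),\qquad K:=2\|F\|_\infty+1 .\label{lim2}
\end{gather}
\end{subequations}
\end{lemma}
\begin{proof}
(I) Let $g_\eps\to\gs$ in $L^2(D)$. Then $H_\eps(g_\eps)\to1$ in measure on $D\setminus\Omega$. By \eqref{energy}, each weak accumulation point of $S_\eps(g_\eps)$ vanishes there, so it belongs to $H_0^1(\Omega)$. For $g_\eps=\gs$, the potential is zero in $\Omega$, and we obtain $S_\eps(\gs)\rightharpoonup y_\Omega$. In particular, $y_\Omega$ satisfies the norm bound in \eqref{lim1}, and $\min_\FF j_\eps\le j_\eps(\gs)\to0$. Hence the global optima tend to $\gs$ in $\WW$, and their states tend to $y_\Omega$ in $L^2(E)$.

Now let $\bar g$, $\bar y$ belong to the sequence $\eps=\eps_n$. After passing to a subsequence, $\bar y\rightharpoonup y$ in $H_0^1(D)$. Then \eqref{lim1} follows from the above, from \eqref{apriori}, and from Kato's inequality $-\Delta|\bar y|\le|F|+\eps|\bar g|$.

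(II) For large $n$, Lemma \ref{l:sign} applies to each of the finitely many components of $G$. Let $T$ be as in its proof, and set
\[
O:=\{\bar g>3\eps/4\},\qquad v:=T(\bar g)(\bar y-K\eps)^+\in H^1_{loc}(G).
\]
By \eqref{layer}, $v=\chi_O(\bar y-K\eps)^+$ and $\nabla v=\chi_{\{v>0\}}\nabla\bar y$ a.e. On $\{v>0\}$ we have $V\ge1/(2\eps)$ and $\bar y=K\eps+v$, whence $\beta(\bar y)-f+V\bar y\ge v/(2\eps)$. We test the state equation with $\phi^2v$, where $\phi\in C_c^\infty(G)$. Since $\nabla\bar y\cdot\nabla(\phi^2v)=|\nabla(\phi v)|^2-v^2|\nabla\phi|^2$, this gives
\[
\frac1{2\eps}\|\phi v\|_2^2\le\|v\nabla\phi\|_2^2+\eps\|\phi\bar g\|_2\|\phi v\|_2,\qquad\text{so}\qquad\|\phi v\|_2^2\le4\eps\|v\nabla\phi\|_2^2+C\eps^4 .
\]
The function $v$ is bounded uniformly in $\eps$. Three applications with nested cut-off functions yield $\|\phi v\|_2^2=O(\eps^3)$. Thus $v/\eps\to0$ in $L^2_{loc}(G)$.

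On $O$ it holds $V\bar y\le K+v/\eps$. On $G\setminus O$, the last inequality in \eqref{Hp} and $w>0$ imply $V\bar y\le\bar g^+H_\eps'(\bar g)\bar y^+/\eps\le\eps^2$. Therefore
\[
-\Delta\bar y+\beta(\bar y)\ge f+\eps\bar g-\eps^2-K\chi_O-v/\eps\quad\text{in }G .
\]
Because $\mu(O\cap\Omega)\to0$, we obtain \eqref{lim2} in the limit.
\end{proof}

\begin{proposition}\label{p:f}
The conclusion of Theorem \ref{t:main}.2 holds, with $\gs\in C^\infty(\bar D)$, if $\esssup_Gf>\beta(0)$ or if {\rm(b)} fails.
\end{proposition}
\begin{proof}
Let $d_E\in C^\infty(\bar D)$ be negative in $E$, positive in $\bar D\setminus\bar E$, and equal to the signed distance from $\partial E$ near $\partial E$. In both cases we choose $\gs$ so that the function $y$ in Lemma \ref{l:lim} cannot exist. All constants are independent of the small parameter $\tau>0$ below.

(I) Let $\esssup_Gf>\beta(0)$, and let $x_0\in G$ be a Lebesgue point of $f$ with $f(x_0)>\beta(0)$. Take $B:=B(x_0,\tau)\Subset G$ and $\gs:=d_E\,(|\cdot-x_0|^2-\tau^2)$, so that $\Omega=E\cup B$. Then $y|_B\in H_0^1(B)$, and \eqref{lim1} gives $|y|\le\|F\|_\infty\tau^2$ in $B$. We test \eqref{lim2} with cut-off functions that equal $1$ on $B$ and decrease to $\chi_{\bar B}$. The gradient term vanishes, and we arrive at
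\[
\frac1{\mu(B)}\int_Bf\,dx\le\frac1{\mu(B)}\int_B\beta(y)\,dx\le\beta(0)+C\tau^2 .
\]
This is false for small $\tau$.

(II) If (b) fails, there is $0\le\phi\in C_c^\infty(D)$ with $\gamma:=-\int_{\partial E}\phi\,\partial_\nu y_E\,d\sigma>0$. Take $\gs:=d_E-\tau$, so that $\Omega=\{d_E<\tau\}$, and put $\Sigma:=\Omega\setminus\bar E$. For $u\in H_0^1(\Omega)$, Poincar\'e's inequality along the normals gives $\|u\|_{L^1(\Sigma)}\le C\tau^{3/2}\|\nabla u\|_2$. Integration by parts then shows
\begin{equation}\label{shell}
\Big|\int_\Sigma\nabla u\cdot\nabla(d_E\phi)\,dx+\int_{\partial E}u\phi\,d\sigma\Big|\le C\tau^{3/2}\|\nabla u\|_2 .
\end{equation}
We test the equation for $y_\Omega$ with $(\tau-d_E^+)\phi$ and use \eqref{shell}. The result is
\[
\frac1\tau\int_{\partial E}y_\Omega\phi\,d\sigma=\int_E(f-\beta(y_\Omega))\phi\,dx-\int_D\nabla y_\Omega\cdot\nabla\phi\,dx+O(\tau^{1/2}).
\]
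As $\tau\searrow0$, every weak accumulation point of $y_\Omega$ vanishes in $G$ and solves the equation in $E$. So $y_\Omega\rightharpoonup y_E$, and the right-hand side tends to $\gamma$.

On the other hand, \eqref{lim1} and \eqref{lim2} imply $-\Delta y\ge-C$ in $G$. We test this with the non-negative function $d_E\phi\min\{1,(2-d_E/\tau)^+\}\in H_0^1(G)$ and get $\int_\Sigma\nabla y\cdot\nabla(d_E\phi)\,dx\ge-C\tau^2$. Since $y$ and $y_\Omega$ have the same trace on $\partial E$, \eqref{shell} gives
\[
\frac1\tau\int_{\partial E}y_\Omega\phi\,d\sigma\le C\tau^{1/2}.
\]
For small $\tau$, this contradicts $\gamma>0$.
\end{proof}

The strict inequality in (a) cannot be replaced by a weak one either.

\begin{proposition}\label{p:border}
The conclusion of Theorem \ref{t:main}.2 holds, with $\gs|_G\in C^\infty(\bar G)$, if $f\equiv\beta(0)$ in $D$.
\end{proposition}
\begin{proof}
Let $y_d:=0$, $x_0\in G$ and $M\ge8$. Choose $\gs$ smooth in $\bar G$ and zero in $E$, with $0\le\gs\le1$ and $\gs=M|\cdot-x_0|^2$ near $x_0$. For the potential $V$ of $\gs$ we have $\eps\gs\le\eps^2(V+1)$ and $R_{a+V}V\le1$. Hence \eqref{rep1} gives $0\le S_\eps(\gs)\le C_D\eps^2$. If $\bar g$ is a global optimum and $h=\bar g-\gs$, it follows that $\|h\|_\WW\le C_D\eps^2$.

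Let $U:=B(x_0,\sqrt\eps)$. We apply \eqref{rep1} to $\bar g=\gs+h$ and use \eqref{bar2} with $t=\sqrt\eps$. For small $\eps$ this yields
\[
\bar y\ge(c_N'M-C_D)\eps^3\quad\text{in }U,
\]
where $c'_N>0$ depends on $N$ only. We fix $M$ so large that $\bar y\ge\eps^3$ in $U$. Both $U\cap\{\gs\ge2\eps\}$ and $U\cap\{\gs\le\eps/8\}$ have measure at least $c\eps^{N/2}$, whereas $\mu(\{|h|\ge\eps/8\})\le C\eps^2=o(\eps^{N/2})$. By Lemma \ref{l:sign}, \eqref{CQ} fails.
\end{proof}

\subsection{A counterexample for $N=3$ and $s<3/10$}\label{s:ex}
In this range, the construction works for every bounded source.

\begin{proposition}\label{p:ex}
The conclusion of Theorem \ref{t:main}.2 holds if $N=3$ and $0<s<3/10$.
\end{proposition}
\begin{proof}
(I) \emph{The data.} We may assume that $0\in\partial D$, with inner unit normal $e_3$. Fix $r_0\in(0,1)$ with $\bar B_{2r_0}\cap\bar E=\emptyset$. Let $q:=6/(3-2s)\in(2,5/2)$, so that $H^s(G)$ embeds in $L^q(G)$. Since $3/q=3/2-s>6/5$, we can choose $m$ with
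\begin{equation}\label{m}
\max\Big\{\frac65,\ \frac3q-\frac1{10}\Big\}<m<\frac3q .
\end{equation}
The number $\eta\in(0,1/4)$ will be chosen small in steps (III) and (IV), depending only on $D$ and $m$. Consider the cone $\mathcal C:=\{x\neq0:|x/|x|-e_3|<\eta\}$. Let $\Theta$ be a smooth function on the unit sphere with $|\Theta|\le1$, which equals $1$ outside $\mathcal C$ and $-1$ near $e_3$. We choose $\gs$ smooth in $\bar G\setminus\{0\}$ with
\[
\gs(x)=|x|^{-m}\Theta(x/|x|)\ \text{ in }D\cap B_{r_0},\qquad\gs=1\ \text{ in }G\setminus B_{2r_0},\qquad\gs=-1\ \text{ in }E .
\]
In a dyadic decomposition around $0$, the piece of $\gs$ at scale $2^{-k}$ has $H^s$-norm $O(2^{k(m+s-3/2)})$. So $\gs\in\FF$, by \eqref{m}. Finally, $\alpha:=0$ and $y_d:=y_E$.

(II) \emph{The global optima.} Let $z:=y_E-S_\eps(\gs)$. In an outer collar $U_0$ of $\partial E$ we have $H_\eps(\gs)=1$. The trace inequality and \eqref{energy} give
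\[
\|z\|^2_{L^2(\partial E)}\le C\|z\|_{L^2(U_0)}\|z\|_{H^1(U_0)}\le C\sqrt\eps .
\]
In $E$ it holds $-\Delta z+\tilde az=\eps$. Let $\pi\in H_0^1(E)\cap H^2(E)$ solve $-\Delta\pi+\tilde a\pi=z$. Then
\[
\|z\|_{L^2(E)}^2=\eps\int_E\pi\,dx-\int_{\partial E}z\,\partial_\nu\pi\,d\sigma\le C\eps^{1/4}\|z\|_{L^2(E)} .
\]
Thus $j_\eps(\gs)\le C\sqrt\eps$. If $\bar g$ is any global optimum and $h=\bar g-\gs$, it follows that $\|h\|_\WW\le C\eps^{1/4}$. This is the asserted convergence. We set $\rho:=\eps^{5/2}$, so that $\eps^{1/4}=\rho^{1/10}$. By \eqref{m},
\[
\lambda:=\rho^{m-3/q}\|h\|_{L^q(G)}\to0\quad\text{as }\eps\searrow0,
\]
uniformly with respect to $\bar g$. Chebyshev's inequality gives
\begin{equation}\label{cheb}
\mu(G\cap\{|h|\ge r^{-m}/2\})\le(2\lambda)^qr^3\quad\forall\,r\ge\rho .
\end{equation}

(III) \emph{The contribution of the source.} Let $b:=a+V$ be the coefficient in \eqref{rep1} for $\bar g$, and let $u:=R_b1$. We claim that
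\begin{equation}\label{usmall}
u\le C\eps^3\quad\text{in }D\cap B_\rho .
\end{equation}
We extend $u$ and $V$ by zero. Since $u\ge0$, we have $-\Delta u+Vu\le1$ in $\mathcal D'(\R^3)$. Put $M(r):=\sup_{B_r}u$, and let $\sqrt\eps\le r\le r_0$. In this step, $C_0$ denotes absolute constants. Testing with a cut-off function on $B_r$ gives
\[
\int_{B_{r/2}\cap D\cap\{\bar g\ge\eps\}}u\,dx\le\eps\int_{B_{r/2}}Vu\,dx\le C_0\eps\,(rM(r)+r^3).
\]
For $\eps\le1/2$, the set $B_r\cap D\cap\{\bar g<\eps\}$ is contained in $\mathcal C\cup\{|h|\ge r^{-m}/2\}$. By \eqref{cheb}, its measure is at most $C_0(\eta^2+\lambda^q)r^3$. The mean value inequality for $-\Delta u\le1$ now yields
\[
M(r/4)\le C_0r^{-3}\int_{B_{r/2}}u\,dx+C_0r^2\le C_0(\eta^2+\lambda^q+\eps r^{-2})M(r)+C_0r^2 .
\]
We take $\eta$ small and $k_0\ge4$ large. For small $\eps$ we then have $M(r/4)\le M(r)/32+C_0r^2$ whenever $k_0\sqrt\eps\le r\le r_0$. Equivalently,
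\[
\frac{M(r/4)}{(r/4)^2}\le\frac12\,\frac{M(r)}{r^2}+16C_0 .
\]
Since $M(r_0)\le C_D$, iteration gives $M(t)\le Ct^2$ for $t:=\sqrt\eps$.

For small $\eps$, the ball $B(-te_3/4,t/4)$ does not meet $D$. On the annulus $\{t/4<|x+te_3/4|<t/2\}\subset B_t$, consider
\[
\Phi(x):=16t^2-t^4|x+te_3/4|^{-2}.
\]
This function satisfies $-\Delta\Phi\ge32$. It vanishes on the inner sphere and equals $12t^2$ on the outer one. By the maximum principle, $u\le C\Phi$ in the annulus. Hence $u(x)\le Ct|x|$ for $|x|<t/4$. As $t\rho=\eps^3$, this proves \eqref{usmall}.

(IV) \emph{The contribution of the control.} Let $B':=B(\rho e_3/2,\rho/2)$ and $U:=B(\rho e_3/2,\rho/4)$. For small $\eps$ we have $B'\subset G\cap B_\rho$ and
\[
\bar g\ge\rho^{-m}\chi_{B'}-2|x|^{-m}\chi_{\mathcal C}-|h|-C\quad\text{in }D .
\]
Therefore \eqref{rep1} implies
\begin{equation}\label{ylow}
\bar y\ge\eps\Big[\rho^{-m}R_b\chi_{B'}-2R_0(|x|^{-m}\chi_{\mathcal C})-R_0|h|\Big]-Cu .
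\end{equation}
We estimate the three terms in brackets on $U$, where $d\le\rho$. The first one is at least $\rho^{2-m}/50$, by \eqref{bar1} with $t=\rho/2$.

Since $6/5<m<3/2$, we have
\[
\big\||x|^{-m}\chi_{\mathcal C\cap B_\rho}\big\|_2\le C\eta\,\rho^{3/2-m},\qquad\big\||x|^{-m}\chi_{\mathcal C\setminus B_\rho}\big\|_{5/2}\le C\eta^{4/5}\rho^{6/5-m}.
\]
By \eqref{holder}, the second term is at most $C\eta^{4/5}\rho^{2-m}$ in modulus, where $C$ depends only on $D$ and $m$. We take $\eta$ so small that this is at most $\rho^{2-m}/200$.

For the third term, \eqref{holder} gives $R_0(\chi_G|h|)\le C\lambda\rho^{2-m}$. The function $R_0(\chi_E|h|)$ is uniformly bounded, and it is harmonic in $G$. By the maximum principle, it is at most $CR_01\le Cd\le C\rho$. Since $m>1$, the third term is $o(\rho^{2-m})$.

Inserting these bounds and \eqref{usmall} in \eqref{ylow}, we find for small $\eps$
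\[
\bar y\ge\frac1{100}\,\eps^{6-5m/2}-C\eps^3>\eps^3\quad\text{in }U,
\]
because $m>6/5$. Both $U\cap\{\gs\ge\rho^{-m}\}$ and $U\cap\{\gs\le-\rho^{-m}\}$ have measure at least $c\rho^3$. By \eqref{cheb}, the sets $U\cap\{\bar g\ge\eps\}$ and $U\cap\{\bar g\le0\}$ have positive measure for small $\eps$. Lemma \ref{l:sign} shows that \eqref{CQ} fails.
\end{proof}

\section{The distance between global optima and $\gs$ for $s<1$}\label{s:4}
In the examples above, $\gs$ is asymptotically optimal by construction. We now show that, for $s<1$, the global optima can converge to reference controls that are far from optimal.

\begin{assumption}\label{a:cage}
It holds $0<s<1$, $f\le\beta(0)$ a.e.\ in $G$, and $\partial_\nu y_E>0$ on $\partial E$. The desired state is bounded, with $y_d\ge y_E$ and $y_d\not\equiv y_E$. There are $M\ge1$ and an open set $U$ with $\bar E\subset U\subset D$ such that $-M\le\gs\le-1/M$ a.e.\ in $U$.
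\end{assumption}

By Hopf's lemma, the conditions on $f$ and $y_d$ are met if $f\le\beta(0)$ in $D$, $f\not\equiv\beta(0)$ in $E$, and $0\le y_d\in L^\infty(E)$; compare \cite[Rem.\,4.3]{B}. We set $J_E:=\int_E(y_E-y_d)^2\,dx$ and
\[
\theta:=\begin{cases}\eps^{1-s}|\log\eps|^s,&N=2,\\ \eps^{1-s},&N=3.\end{cases}
\]

\begin{theorem}\label{t:cage}
Let Assumption \ref{a:cage} hold, and let $\bar g_\eps$ be global optima of \eqref{P}. For every $\alpha\ge0$, we have $S_\eps(\bar g_\eps)\to y_E$ in $L^2(E)$. If $\alpha=0$, then for all small $\eps$
\[
c\sqrt\theta\le\min_\FF j_\eps-J_E\le C\sqrt\theta,\qquad c\sqrt\theta\le\|\bar g_\eps-\gs\|_\WW^2\le C\sqrt\theta,\qquad j_\eps(\gs)\ge J_E+c .
\]
\end{theorem}

Until the end of the proof, Assumption \ref{a:cage} is in force and $\eps$ is small. Let $L:=|\log\eps|$ if $N=2$, and $L:=1$ if $N=3$. With $r:=\sqrt{\eps/L}$, it holds
\begin{equation}\label{scales}
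\theta=\eps r^{-2s}=Lr^{2-2s}.
\end{equation}
We measure how well a potential $b\ge0$ screens $E$ by the smallness of
\[
\ell(b):=\int_{\partial E}R_b\sigma\,d\sigma=\sup_{0\ne\psi\in H_0^1(D)}\frac{\big(\int_{\partial E}\psi\,d\sigma\big)^2}{\int_D(|\nabla\psi|^2+b\psi^2)\,dx}.
\]

\begin{lemma}\label{l:leak}
For $g$ in a bounded subset of $\FF$ and $y=S_\eps(g)$, it holds
\[
c\,\ell(V)-C\eps\le\int_E(y-y_d)^2\,dx-J_E\le C(\ell(V)+\eps),\qquad\|y-y_E\|^2_{L^2(E)}\le C(\ell(V)+\eps).
\]
\end{lemma}
\begin{proof}
Let $b:=\tilde a+V$ and $z_0:=R_b(\chi_GF+\partial_\nu y_E\,\sigma)\ge0$. By \eqref{rep2}, the uniformly bounded function $z:=y_E-y$ satisfies $|z-z_0|\le C\eps$. In particular, $z^2\le C(z_0+\eps)$. Moreover,
\[
\int_E(y-y_d)^2\,dx-J_E=\int_E\big(2(y_d-y_E)z+z^2\big)\,dx .
\]
So it suffices to show that $c\,\ell(V)\le\int_E\phi z_0\,dx\le C\ell(V)$ for $\phi=1$ and $\phi=y_d-y_E$.

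Let $\pi\in H_0^1(E)$ solve $-\Delta\pi+\tilde a\pi=\phi$. It lies between the solutions with $\tilde a$ replaced by its constant upper bound and by $0$. Hopf's lemma and $C^1$-regularity give $c\le-\partial_\nu\pi\le C$. Since $-\Delta z_0+\tilde az_0=0$ in $E$, we have $\int_E\phi z_0\,dx=-\int_{\partial E}z_0\,\partial_\nu\pi\,d\sigma$. This is comparable to $\int_{\partial E}z_0\,d\sigma$.

Clearly, $z_0\ge cR_b\sigma$. Let $u\in H_0^1(G)$ solve $-\Delta u=1$ in $G$. Its extension by zero satisfies $(-\Delta+b)u\ge\chi_G-C\sigma$, whence $R_b\chi_G\le u+CR_b\sigma$. Thus $z_0\le CR_b\sigma$ on $\partial E$, and $\int_{\partial E}z_0\,d\sigma$ is comparable to $\ell(b)$. Finally, $c\,\ell(V)\le\ell(b)\le\ell(V)$, by Poincar\'e's inequality.
\end{proof}

The upper bound uses a screen of the type considered in \cite{RT,CM,CHT}.

\begin{lemma}[A cage]\label{l:up}
There exists $h_\eps\in\WW$ with $h_\eps\ge0$, $h_\eps=0$ in $E$ and $\|h_\eps\|_\WW^2\le C\sqrt\theta$, such that $\ell(V)\le C\sqrt\theta$ for every $g\in\FF$ with $g\ge\gs+h_\eps$ in $G$.
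\end{lemma}
\begin{proof}
Define $\delta$ by $\delta^{N-1}\eps r^{-N}=\sqrt\theta$. Then $\delta\to0$ and $(\delta/r)^{N-1}=\sqrt{\theta/(\eps L)}\to\infty$. Let $\{x_i\}$ be a maximal $\delta$-separated subset of $\partial E$. It has at most $C\delta^{1-N}$ elements, and the balls $B(x_i,\delta)$ cover $\partial E$ with bounded overlap. Take $0\le\omega\in C_c^\infty(B_2)$ with $\omega=1$ on $B_1$, and put
\[
h_\eps:=(M+1)\chi_G\sum_i\omega\Big(\frac{\cdot-x_i}r\Big).
\]
The summands have disjoint supports. Interpolation between $L^2(\R^N)$ and $H^1(\R^N)$, applied to the sum, gives $\|h_\eps\|_\WW^2\le C\delta^{1-N}r^{N-2s}=C\sqrt\theta$.

If $g\ge\gs+h_\eps$ in $G$, then $V=1/\eps$ on $G\cap B(x_i,r)$, a set of measure at least $cr^N$. Let $\psi\in H_0^1(D)$. Denote by $\psi_t$ its mean over $\partial B(x_i,t)$, and let $e_i:=\int_{B(x_i,\delta)}(|\nabla\psi|^2+V\psi^2)\,dx$. The scaled Poincar\'e and trace inequalities, and integration along rays, give
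\begin{gather*}
\psi_r^2\le C(r^{2-N}+\eps r^{-N})e_i,\qquad|\psi_\delta-\psi_r|^2\le Ce_i\int_r^\delta t^{1-N}\,dt,\\
\int_{\partial E\cap B(x_i,\delta)}\psi^2\,d\sigma\le C\delta^{N-1}(\psi_\delta^2+\delta^{2-N}e_i).
\end{gather*}
Each of $r^{2-N}$, $\delta^{2-N}$ and $\int_r^\delta t^{1-N}\,dt$ is at most $\eps r^{-N}$. Summation over $i$ yields
\[
\int_{\partial E}\psi^2\,d\sigma\le C\sqrt\theta\int_D(|\nabla\psi|^2+V\psi^2)\,dx,
\]
which implies the bound on $\ell(V)$.
\end{proof}

The lower bound rests on the following cut-off functions.

\begin{lemma}\label{l:cut}
For each $v\in H^s(\R^N)$ there exists $\varphi\in H^1(\R^N)$ with $0\le\varphi\le1$ and
\[
\int_{\R^N}\Big(|\nabla\varphi|^2+\frac{\varphi^2}\theta\Big)\,dx+\frac1\eps\int_{\{v\ge3\}}(1-\varphi)^2\,dx\le\frac C\theta\|v\|^2_{H^s(\R^N)},
\]
where $C$ depends only on $N$ and $s$.
\end{lemma}
\begin{proof}
The construction is carried out in Appendix \ref{s:a}.
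\end{proof}

\begin{proof}[Proof of Theorem \ref{t:cage}]
(I) We show that there is $c_1>0$ such that, for all $g=\gs+h\in\FF$,
\begin{equation}\label{lowleak}
\|h\|_\WW^2\le c_1\sqrt\theta\quad\Longrightarrow\quad\ell(V)\ge\frac{c\,\theta}{\theta+\|h\|_\WW^2}.
\end{equation}
Let $v$ be an extension of $3Mh|_G$ with $\|v\|_{H^s(\R^N)}\le C\|h\|_\WW$. Then $v\ge3$ a.e.\ in $U\cap\{V>0\}$. Take $\varphi$ from Lemma \ref{l:cut} and a fixed $\phi\in C_c^\infty(U)$ with $\phi=1$ on $\bar E$. The function $\psi:=\phi(1-\varphi)$ satisfies
\[
\int_D(|\nabla\psi|^2+V\psi^2)\,dx\le C(1+\|h\|_\WW^2/\theta).
\]
By the trace inequality,
\[
\int_{\partial E}\varphi^2\,d\sigma\le C\|\varphi\|_{L^2(\R^N)}\|\varphi\|_{H^1(\R^N)}\le C\|h\|_\WW^2/\sqrt\theta\le Cc_1 .
\]
For small $c_1$, this implies $\int_{\partial E}\psi\,d\sigma\ge\sigma(\partial E)/2$, and \eqref{lowleak} follows. The choice $h=0$ and Lemma \ref{l:leak} give $j_\eps(\gs)\ge J_E+c$.

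(II) From now on, $h:=\bar g_\eps-\gs$, and $V$ is the potential of $\bar g_\eps$. Since $j_\eps(\bar g_\eps)\le j_\eps(\gs)\le C$, the functions $h$ are bounded in $\WW$. Let $\alpha=0$. We compare $\bar g_\eps$ with $\gs+h_\eps$. Lemmas \ref{l:leak} and \ref{l:up}, together with $\eps=o(\sqrt\theta)$, give
\begin{equation}\label{sandwich}
c\,\ell(V)+\tfrac12\|h\|_\WW^2-C\eps\le\min_\FF j_\eps-J_E\le C\sqrt\theta .
\end{equation}
This proves both upper bounds, and also $\ell(V)\le C\sqrt\theta$. By \eqref{lowleak}, either $\|h\|_\WW^2>c_1\sqrt\theta$ or $\theta+\|h\|_\WW^2\ge c\sqrt\theta$. In both cases $\|h\|_\WW^2\ge c\sqrt\theta$. The lower bound for the optimal value now follows from \eqref{sandwich}.

(III) For arbitrary $\alpha\ge0$, define $g:=\bar g_\eps$ in $E$ and $g:=\gs+|h|+h_\eps$ in $G$. As $g\ge\bar g_\eps$, its volume term is not larger than that of $\bar g_\eps$. Further,
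\[
\|g-\gs\|_\WW^2\le(\|h\|_\WW+\|h_\eps\|_\WW)^2\le\|h\|_\WW^2+C\theta^{1/4}.
\]
From $j_\eps(\bar g_\eps)\le j_\eps(g)$ and Lemmas \ref{l:leak} and \ref{l:up} we get $\ell(V)\le C\theta^{1/4}$. The last estimate in Lemma \ref{l:leak} then gives the convergence of the states.
\end{proof}

\begin{remark}[Strong stationarity]
In the setting of Theorem \ref{t:cage} with $\alpha=0$, suppose that (a) holds, and that either (c) holds or $\gs$ is bounded. Then $\bar g_\eps$ satisfies \eqref{CQ} for small $\eps$, by Theorem \ref{t:main} and Remark \ref{r:bdd}. Moreover, \eqref{act} and $\|p\|_\infty\le C$ imply $\mu(\mathcal A)=0$. Hence $\bar g_\eps$ is strongly stationary, by \cite[Thms.\,3.15 and 3.19, Rem.\,3.20]{B}. An example is given by $\beta=\max\{0,\cdot\}$, $f=-1$, $y_d=0$ and $\gs=-1$.
\end{remark}

\begin{remark}[The case $s\ge1$]
For $s\ge1$, Lemma \ref{l:cut} holds with $\theta=1$ and $\varphi=\min\{1,|v|\}$. Under the other conditions of Assumption \ref{a:cage}, step (I) and Lemma \ref{l:leak} then give $\min_\FF j_\eps\ge J_E+c$ for small $\eps$. So the restriction $s<1$ in Theorem \ref{t:cage} cannot be removed.
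\end{remark}

\appendix
\section{Proof of Lemma \ref{l:cut}}\label{s:a}
We abbreviate $k:=\|v\|^2_{H^s(\R^N)}/\theta$. For $0<t\le1$, let $v_t$ be the convolution of $v$ with a standard mollifier supported in $B_t$. By Plancherel's theorem,
\begin{equation}\label{moll}
\|v-v_t\|^2_{L^2(\R^N)}\le Ct^{2s}\theta k,\qquad\|\nabla v_t\|^2_{L^2(\R^N)}\le Ct^{2s-2}\theta k,\qquad\|v_t\|^2_{L^2(\R^N)}\le\theta k .
\end{equation}
In view of \eqref{scales}, the first estimate gives $\mu(\{|v-v_r|>1\})\le C\eps k$. It therefore suffices to find $\varphi$ with values in $[0,1]$ such that
\begin{equation}\label{goal}
\varphi=1\ \text{ on }\{v_r\ge2\},\qquad I(\varphi):=\int_{\R^N}\big(|\nabla\varphi|^2+\varphi^2/\theta\big)\,dx\le Ck .
\end{equation}

(I) If $N=3$, then $r^{2s-2}\theta=1$, and $\varphi:=\min\{1,|v_r|\}$ satisfies \eqref{goal}.

(II) If $N=2$, this choice loses a factor $L$. We introduce the larger scale $t:=\theta^{1/(2-2s)}\ge r$. By \eqref{moll}, the function $\varphi_0:=\min\{1,|v_t|\}$ satisfies $I(\varphi_0)\le Ck$. It equals $1$ on $\{v_r\ge2\}\setminus Z$, where $Z:=\{v_r-v_t\ge1\}$.

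Let $x\in Z$, and let $\bar v$ be the mean of $v$ over $B(x,t)$. With $q:=2/(1-s)$, the scale invariant fractional Sobolev--Poincar\'e inequality reads $\|v-\bar v\|_{L^q(B(x,t))}\le C[v]_{s,B(x,t)}$. H\"older's inequality then yields
\[
1\le|v_r(x)-\bar v|+|v_t(x)-\bar v|\le Cr^{s-1}[v]_{s,B(x,t)} .
\]
The squared seminorms over disjoint balls add up to at most $\theta k$. Hence every $2t$-separated subset of $Z$ has at most $Cr^{2s-2}\theta k=CLk$ elements. Let $x_1,\dots,x_n$ be a maximal one. Then the balls $B(x_i,2t)$ cover $Z$.

Since $\sqrt\theta/t=\theta^{-s/(2-2s)}$, the number $\Lambda:=\log(\sqrt\theta/(2t))$ satisfies $\Lambda\ge cL$. Define
\[
\varphi_i(x):=\min\Big\{1,\ \frac1\Lambda\Big(\log\frac{\sqrt\theta}{|x-x_i|}\Big)^+\Big\},\qquad i=1,\dots,n .
\]
Then $\varphi_i=1$ on $B(x_i,2t)$, and $I(\varphi_i)\le2\pi/\Lambda+C/\Lambda^2\le C/L$. The function $\varphi:=\max\{\varphi_0,\dots,\varphi_n\}$ equals $1$ on $\{v_r\ge2\}$, and
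\[
I(\varphi)\le\sum_{i=0}^nI(\varphi_i)\le Ck+Cn/L\le Ck .
\]
This is \eqref{goal}. \qed

\end{document}
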